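# What does a mixed-effects model with decaying correlation estimate? A square-root law for many-period cluster randomized trials with informative sizes

Claude

*Autonomous unpublished manuscript*

**Short title:** A square-root law for mixed-model estimands

**Abstract**

In cluster randomized trials with a baseline period, the exchangeable mixed-effects model weights clusters roughly in proportion to their size, whereas the nested exchangeable model weights large clusters roughly equally. We determine what is estimated when the correlation decays over time and all variance parameters are fitted by maximum likelihood. We assume continuous outcomes, homoscedastic errors, and bounded cluster-period sizes with stable local averages. The number of clusters grows, followed by the number of periods in a fixed study window. Cluster means may combine a smooth trend, Brownian-type fluctuation and a jump at adoption, provided that the fluctuation is present or the jumps are heterogeneous. For randomized adoption designs, including baseline-period and stepped-wedge trials, the exponential decay estimator converges to an average of the immediate treatment effects only. A cluster with mean period sizes $K_-$ and $K_+$ around adoption receives weight $(K_-^{-1/2}+K_+^{-1/2})^{-1}$, a square-root weight when the two agree. Under the same conditions, AIC and BIC select this model over the exchangeable and nested exchangeable models. For effects that are constant over time, we give cluster weights that recover the cluster-average and participant-average effects. Finally, we consider stepped-wedge trials with one equally likely step per period, and with sizes and immediate effects that do not change over time. There, every power of size between zero and one arises from a Matérn-type model, and an unstructured covariance gives square-root weights up to an explicit factor.

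# 1. Introduction

Cluster randomized trials (CRTs) assign whole groups, such as hospitals or villages, to an intervention. If the effect of the intervention varies with cluster size, then sizes are informative, and the cluster-average treatment effect (cATE) can differ from the participant-average treatment effect (pATE). In a parallel trial, an analysis with exchangeable correlation generally estimates neither (X. Wang et al., 2022).

Lee and Li (2024) studied the parallel CRT with a baseline period (PB-CRT) and found a sharp contrast. The exchangeable mixed-effects model is nearly unbiased for the pATE, while the nested exchangeable model is not. They suggested that their conclusions would carry over to other multi-period designs, including the stepped-wedge CRT (SW-CRT). They also asked how a model with correlated errors should be weighted when sizes vary within a cluster. Later work has treated two-period crossover trials (Lee et al., 2025) and fixed-effects models (Lee & Li, 2026). It has also restored consistency through standardization (Fang et al., 2025) or, in parallel trials, size interactions (Lee et al., 2026).

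With more than two periods there is a third standard choice, in which correlation decays with time (Kasza et al., 2019; Grantham et al., 2019). With two periods it coincides with the nested exchangeable structure, so its distinct behavior cannot be seen there. B. Wang et al. (2024) examined it by simulation in their study of model robustness. To our knowledge, its estimand under informative sizes has not been characterized.

In this article, we characterize that estimand for trials with many clusters and many periods. We assume bounded sizes with stable local averages, homoscedastic errors, and cluster means that are smooth apart from Brownian-type fluctuation and a jump at adoption. We also require the fluctuation to be present or the jumps to be heterogeneous (Section 2). Under these assumptions we show the following.

i. The likelihood-fitted decay model estimates an average of immediate effects, weighted by the square root of size. The result extends to sizes that vary within clusters (Theorem 1).

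ii. In a PB-CRT with time-constant effects and stable sizes in each phase, explicit weights that involve no variance parameter recover the cATE or the pATE (Corollary 1).

iii. AIC and BIC select the decay model over the exchangeable and nested exchangeable models (Theorem 2). Thus the heterogeneity that makes sizes informative also drives model selection away from the model that Lee and Li found to be robust.

iv. In a standard SW-CRT with time-constant sizes and immediate effects, smoother or rougher models give every other power between zero and one. An unstructured covariance gives square-root weights up to an explicit factor (Theorem 3).

Several earlier ideas are relevant. Kasza and Forbes (2019) found that cells near the switch carry much of the information in an SW-CRT. Kenny et al. (2022) and Lee et al. (2024) derived weights over time for equal sizes and known variance components. Voldal et al. (2022) studied models that mistake random treatment effects for random time effects. Square-root information rates for a diffusion observed with noise are classical (Gloter & Jacod, 2001), and misspecified likelihoods in that setting were studied by Xiu (2010) and Chang et al. (2017). Our local approximation resembles the equivalent kernel of a smoothing spline (Silverman, 1984), and we pass to limits of minimizers by the method of Γ-convergence (Braides, 2002). What is new here is the resulting causal estimand, with unequal informative sizes and fitted variance parameters.

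We define the estimands in Section 2 and the models in Section 3. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. All proofs are in the Appendix.

# 2. Potential outcomes framework & estimands of interest

We consider $I$ independent and identically distributed clusters, observed cross-sectionally in $J$ periods at times $t_j=j/J$. Cluster $i$ has $K_{ij}$ participants in period $j$. We omit $i$ when possible.

Each cluster is randomized to an adoption time $T\in(0,1)\cup\{\infty\}$, where $\infty$ means never treated. The law of $T$ is not a point mass. Adoption at time $a$ gives the treatment vector
$$x_a=(1\{t_j>a\})_{j=1}^J .$$
In a PB-CRT, $T$ takes the two values $a_0$ and $\infty$. We call the design a *standard SW-CRT* when $T$ is uniform on $(0,1)$, so that each period is equally likely to be the first treated one.

The potential outcome of participant $k$ under adoption time $a$ is
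$$Y_{jk}(a)=V(t_j;a)+B(t_j)+\tau(a)1\{t_j>a\}+e_{jk}(a). \tag{2.1}$$
We take $V(t;a)=V(t;\infty)$ for $t\le a$, and set $\tau(\infty)=0$. Then $\tau(a)$ is the cluster's **immediate effect**. Any later growth or waning of the effect is part of $V$.

All variables are defined on one probability space, and only the sizes and errors depend on $J$. We make four assumptions.

**(A1) Randomization.** $T$ is independent of the sizes and of all components of the potential outcomes.

**(A2) Outcomes.** The path $V(\cdot\,;a)$ is absolutely continuous, and
$$E\Big[V(0;T)^2+\int_0^1\dot V(t;T)^2dt+\tau(T)^2\Big]<\infty .$$
There is a variable $q\ge0$ with $E[q]<\infty$ such that, given the sizes, $\tau(\cdot)$ and $q$, the process $B$ has mean zero and covariance $q\min(t,t^*)$. Given the sizes, $V$, $B$ and $\tau$, the errors are uncorrelated, with mean zero and variance $\sigma^2>0$.

**(A3) Sizes.** We have $2\le K_j\le K_{\max}$ for a constant $K_{\max}$. For almost every adoption time $a<1$ there are random variables $K_-(a)$ and $K_+(a)$ with the following property. For each $h>0$, the mean size over the $\lceil h\sqrt J\rceil$ periods just before $a$ converges in probability to $K_-(a)$, and the mean just after $a$ converges in probability to $K_+(a)$.

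**(A4) Nondegeneracy.** Either $E[q]>0$, or $\tau(T)$ is not almost surely constant on $\{T<1\}$.

No normality is assumed, and $V$, $\tau$ and $q$ may depend arbitrarily on the sizes. Assumption (A2) covers random intercepts, random slopes and Ornstein–Uhlenbeck cluster effects. Assumption (A3) covers sizes that fluctuate independently around cluster-specific baseline and follow-up means. Assumption (A4) holds whenever size is informative for the immediate effect.

When $K_j=K$ for all $j$, with a law that does not depend on $J$, and $\tau(a)=\tau$ for all $a<1$, we define
$$ATE_\alpha=\frac{E[K^\alpha\tau]}{E[K^\alpha]} . \tag{2.2}$$
If the effect also stays constant after adoption, then $ATE_0$ is the cATE and $ATE_1$ is the pATE.

# 3. Analytic models

All of our working models have the form
$$Y_{ijk}=\mu_j+X_{ij}\delta+\alpha_{ij}+e_{ijk},\qquad (\alpha_{i1},\dots,\alpha_{iJ})'\sim N(0,s^2\Gamma),\qquad e_{ijk}\overset{iid}{\sim}N(0,s^2), \tag{3.1}$$
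where $X_i=x_{T_i}$ and the period effects $\mu_j$ are unrestricted. Let $D$ be the $(J-1)\times J$ first-difference matrix. The models differ in the set of matrices allowed for $\Gamma$.

i. **Exchangeable (EME):** $\Gamma=g_1\mathbf 1\mathbf 1'$, with $g_1\ge0$.

ii. **Nested exchangeable (NEME):** $\Gamma=g_1\mathbf 1\mathbf 1'+g_2\mathrm I_J$, with $g_1,g_2\ge0$.

iii. **Exponential decay (ED):** $\Gamma_{jj^*}=g\,r^{|j-j^*|}$, with $g\ge0$ and $0\le r\le1$.

iv. **Matérn-type of fixed order $p>1/2$ (MAT$_p$):** the closure of $\{c_1(D'D+c_2\mathrm I_J)^{-p}:c_1,c_2>0\}$, following Lindgren et al. (2011).

v. **Unstructured (UN):** all positive semidefinite matrices.

We estimate $(\mu,\delta,s^2,\Gamma)$ jointly by maximum likelihood. The log-likelihood of a cluster may be multiplied by a weight $m_J$ that is a function of its sizes. We require $m_J$ to lie between two positive constants and to converge in probability to a limit $m$. An unweighted analysis has $m_J=1$.

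For each large fixed $J$, the estimator approaches the set of maximizers of the expected log-likelihood as $I\to\infty$ (Lemma 1; compare White, 1982). We write $\delta_J$ for the treatment coefficient of any such maximizer. A statement $\delta_J\to\delta^*$ holds for every choice of maximizers, and therefore implies
$$\lim_{J\to\infty}\limsup_{I\to\infty}P(|\hat\delta-\delta^*|>\epsilon)=0\quad\text{for every }\epsilon>0 .$$

# 4. Convergence of different estimators

Table 1 summarizes the results for sizes that are constant within clusters.

**Table 1.** Implicit weight on a cluster of period size $K$. The first two rows concern time-constant effects. The others concern the immediate effect under (A1)–(A4), with fitted $\Gamma$ and $J\to\infty$.

| Model | Setting | Weight proportional to | Estimand |
|---|---|---|---|
| EME | PB-CRT, fixed $g_1>0$, large $K$ | $K$ | pATE |
| NEME | PB-CRT, fixed $g_2>0$, large $K$ | $1$ | cATE |
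| ED | Any adoption design | $K^{1/2}$ | $ATE_{1/2}$ |
| ED, weights $1/K$ | Any adoption design | $K^{-1/2}$ | $ATE_{-1/2}$ |
| MAT$_p$ | Standard SW-CRT | $K^{1-1/(2p)}$ | $ATE_{1-1/(2p)}$ |
| UN | Standard SW-CRT | $K^{1/2}$, up to a factor | See (4.4) |

## 4.1 A fixed working covariance

Suppose that sizes and effects are constant over time, and fix $\Gamma$ with eigenvalues $g_l$ and orthonormal eigenvectors $v_l$. The unweighted generalized least squares estimator converges to $E[A(K)\tau]/E[A(K)]$, where
$$A(K)=\sum_l \operatorname{Var}(v_l'X)\,\frac{K}{1+Kg_l}. \tag{4.1}$$
This is the multi-period form of Equation 4.10 of Lee and Li (2024), and it explains their contrast. In the EME model, part of the treatment vector lies in directions with $g_l=0$, so $A(K)$ grows linearly. In the NEME model with $g_2>0$, every $g_l$ is positive, so $A(K)$ is bounded. Under decay, the eigenvalues spread over many orders of magnitude, and neither description is adequate.

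## 4.2 Exponential decay model

Let $v(a)=P(T\ne a)$ for $a<1$, and let $v(\infty)=0$. Define
$$A_*(a)=\big\{K_-(a)^{-1/2}+K_+(a)^{-1/2}\big\}^{-1}.$$

**Theorem 1 (square-root law).** *Under (A1)–(A4), the ED model with cluster weights $m_J$ satisfies*
$$\delta_J\longrightarrow\frac{E[m\,v(T)A_*(T)\,\tau(T)]}{E[m\,v(T)A_*(T)]}. \tag{4.2}$$
*In particular, in the setting of (2.2), the unweighted limit is $ATE_{1/2}$, and the limit with weights $1/K$ is $ATE_{-1/2}$.*

The limit involves no variance parameter, so the weights are the same for every outcome satisfying the assumptions. In this respect it differs from the EME and NEME limits of Lee and Li (2024), which depend on intracluster correlations.

The limit also does not involve $V$. Suppose that $E[q]>0$ and the effect builds up continuously from zero, so that $\tau(a)=0$. Then $\delta_J\to0$, however large the effect later becomes. No admissible choice of cluster weights changes this.

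## 4.3 Exponential decay model with corrected weights

Let $\bar K_0$ and $\bar K_1$ be a cluster's mean period sizes during the baseline and follow-up phases of a PB-CRT.

**Corollary 1.** *In a PB-CRT, assume (A1)–(A4). Suppose that each cluster's effect is constant over time, and that $\bar K_0\to K_-(a_0)$ and $\bar K_1\to K_+(a_0)$ in probability. Then the ED model has the following limits.*

*a. With $m_J=\bar K_0^{-1/2}+\bar K_1^{-1/2}$, the limit is the cATE, $E[\tau]$.*

*b. With $m_J=\bar K_1(\bar K_0^{-1/2}+\bar K_1^{-1/2})$, the limit is the pATE, $E[K_+\tau]/E[K_+]$.*

This follows by substitution in (4.2). It answers the weighting question of Lee and Li (2024) for the decay model in the many-period limit. With equal sizes in the two phases, the weights are proportional to $K^{-1/2}$ for the cATE and $K^{1/2}$ for the pATE.

## 4.4 Selection of the correlation structure

Let $\hat\ell$ denote the maximized log-likelihood.

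**Theorem 2.** *Under (A1)–(A4), there is $c>0$ such that, for every sufficiently large $J$, almost surely*
$$\lim_{I\to\infty}\frac{\hat\ell_{ED}-\max(\hat\ell_{EME},\hat\ell_{NEME})}{I}\ge cJ .$$
*Hence AIC and BIC select ED from these three models with probability tending to one as $I\to\infty$.*

The theorem applies even if untreated outcomes follow the exchangeable model exactly. Heterogeneous immediate effects are enough, because the likelihood treats jumps of differing heights as evidence that cluster effects drift over time.

## 4.5 Matérn-type and unstructured models

We next ask whether the square root is peculiar to exponential decay. In the setting of (2.2), let
$$Q(k)=E[q\mid K=k]+\operatorname{Var}(\tau\mid K=k).$$
Let $d$ be the difference between the largest and smallest values of $E[\tau\mid K=k]$. Here $k$ ranges over the support of $K$.

**Theorem 3.** *Assume (A1)–(A4) in a standard SW-CRT, with $K_j=K$ and $\tau(a)=\tau$ as in (2.2). Consider unweighted analyses.*

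*a. For each fixed $p>1/2$, the MAT$_p$ model satisfies $\delta_J\to ATE_{1-1/(2p)}$.*

*b. For the UN model, $\delta_J$ is bounded. Each of its limit points has the form $\delta^*=E[A(K)\tau]/E[A(K)]$, where $A(k)$ is positive and strictly increasing and $A(k)/k$ is strictly decreasing. If $\min_kQ(k)>0$, put $\Theta=\{\max_kQ(k)+d^2\}/\min_kQ(k)$. Then*
$$\frac{\max_k A(k)/\sqrt k}{\min_k A(k)/\sqrt k}\le\sqrt\Theta \tag{4.3}$$
*and*
$$|\delta^*-ATE_{1/2}|\le d\tanh\Big(\frac{\log\Theta}{8}\Big). \tag{4.4}$$

By part (a), the assumed smoothness of the cluster effects determines the estimand, and every exponent in $(0,1)$ occurs. Part (b) describes what happens when the covariance is left entirely to the data. If $Q(k)$ equals a constant $Q>0$, then (4.4) is at most $d^3/(8Q)$. This is of third order in the size-related heterogeneity, whereas the differences between $ATE_{1/2}$, the cATE and the pATE are generally of first order.

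# 5. Evaluation of the estimand weights

We first take two equally common types of cluster, with sizes in the ratio $1:5$ and effects $0.2$ and $0.5$, as in the simulation of Lee and Li (2024). The cATE is $0.35$ and the pATE is $0.45$. The unweighted ED limit is $0.407$. With inverse-size weights it is $0.293$, which is as far from the cATE as the unweighted limit, on the opposite side.

The ED limit need not lie between the two natural estimands. Take equally common sizes $2$, $8$ and $32$, with effects $8$, $-9$ and $2$. Then
$$cATE=\tfrac13,\qquad pATE=\tfrac4{21},\qquad ATE_{1/2}=-\tfrac27 .$$

An exact formula indicates when the square root appears with few periods. Consider a PB-CRT with $n$ periods in each phase. Take the fixed random-walk precision $\Gamma^{-1}=\eta D'D$, which is a limit of ED models. Then (4.1) is proportional to
$$\frac{K\tanh(n\theta)}{2\sinh\theta},\qquad \cosh\theta=1+\frac K{2\eta}. \tag{5.1}$$
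This is approximately linear in $K$ when $K\ll\eta/n^2$, and approximately constant when $K\gg\eta$. Between these regimes it is approximately $\sqrt{\eta K}/2$.

For example, with $n=6$ and $\eta=100$, sizes $10$ and $50$ receive weights $14.9$ and $33.3$. Their ratio is $2.23$, compared with $\sqrt5=2.24$. This calculation is an illustration, and does not bound the error of Theorem 1 at finite $J$.

# 6. Discussion

Under our assumptions, choosing a working correlation structure also chooses an estimand. The two structures compared by Lee and Li (2024) lie at the ends of a family of power weights, and exponential decay lies at its midpoint. Our results do not contradict the robustness of the exchangeable model. They show that, with many periods, selecting a structure by likelihood gives up that robustness.

The corrected weights in Corollary 1 repair the weighting of clusters, but the fitted model still responds only to the immediate effect. When effects may change after adoption, a time-averaged estimand calls for another analysis, such as independence estimating equations or the standardization of Fang et al. (2025).

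Our results have limitations. They are iterated limits, and we give no finite-sample error bounds, interval estimates or simulation study. We assume that treatment does not change the sizes and that each cell contains at least two participants. The working covariance may not depend on the assigned sequence, which excludes models with a random treatment effect. Theorem 3 is restricted to the standard SW-CRT, and nonlinear links are not covered.

## 6.1 Conclusions

Under (A1)–(A4), with many clusters and many periods, the likelihood-fitted decay model estimates a square-root-weighted average of immediate effects. It is also the model that AIC and BIC select among the three standard structures. The estimand should therefore be specified before the correlation structure is chosen, and the estimator should be aligned with it explicitly.

# A Appendix

Throughout, $J$ is sufficiently large, and $c,C$ are positive constants that do not depend on $J$ or on the working parameters. We write $V$ and $B$ for the vectors $(V(t_j;T))_j$ and $(B(t_j))_j$. By the Cauchy–Schwarz inequality and (A2),
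$$E\|DV\|^2\le C/J,\qquad E\max_jV_j^2\le C .$$

The matrix $D'D$ has orthonormal eigenvectors $\phi_0,\dots,\phi_{J-1}$. Its eigenvalues are $\lambda_l=4\sin^2\{\pi l/(2J)\}$, which satisfy
$$4l^2/J^2\le\lambda_l\le\pi^2l^2/J^2 .$$

## A.1 The limiting likelihood

Put $\mathbf K=\operatorname{diag}(K_j)$, $N=\sum_jK_j$, $y=\sigma^2/s^2$ and $\psi(y)=y-1-\log y\ge0$. Let $\gamma_1,\dots,\gamma_J$ be the eigenvalues of $\mathbf K^{1/2}\Gamma\mathbf K^{1/2}$, and let
$$W=(\Gamma+\mathbf K^{-1})^{-1},\qquad \xi=V+B+\{\tau(T)-\delta\}x_T-\mu .$$
Define
$$L_J=E\Big[m_J\Big\{(N-J)\psi(y)+\sum_l\psi\Big(\frac y{1+\gamma_l}\Big)+\frac y{\sigma^2}\,\xi'W\xi\Big\}\Big]. \tag{A.1}$$
We call the three nonnegative parts the *scale*, *complexity* and *fit* terms.

**Lemma 1.** *Fix $J$ and one of the models in Section 3. Almost surely, as $I\to\infty$, the maximum likelihood estimates approach the nonempty set of minimizers of $L_J$. Moreover, $-2\hat\ell/I$ converges to $\min L_J$ plus a constant common to all models.*

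*Proof.* Let $\bar Y$ be the vector of cell means and $SS$ the within-cell sum of squares. Up to a constant, minus twice a cluster's log-likelihood is
$$N\log s^2+\sum_l\log(1+\gamma_l)+\frac{SS+(\bar Y-\mu-\delta X)'W(\bar Y-\mu-\delta X)}{s^2}.$$
Given the sizes, $T$, $V$, $B$ and $\tau$, the numerator has mean
$$(N-J)\sigma^2+\xi'W\xi+\sigma^2\sum_l(1+\gamma_l)^{-1}.$$
Subtracting $N(1+\log\sigma^2)$, multiplying by $m_J$ and taking expectations gives (A.1).

The cluster criterion is at least $N\log s^2+SS/s^2+\log(1+\|\Gamma\|)$. The weighted sample means of $N$ and $SS$ have positive limits. Since each model is closed, the estimates of $(s^2,\Gamma)$ eventually lie in a compact set.

On that set, the sample criterion is quadratic in $(\mu,\delta)$. Its coefficients converge uniformly by the strong law, because there are finitely many size vectors. The limiting Hessian is uniformly positive definite, by (A1) and $\operatorname{Var}(X)\ne0$. Convergence of the minima and minimizers follows. ∎

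Let $T^*$ be an independent copy of $T$. The normal equations for $\mu$ and $\delta$ give $E[m_J(x_T-x_{T^*})'W\xi]=0$. The contributions of $\mu$ and $B$ vanish on exchanging $T$ and $T^*$. Hence
$$\delta_J=\frac{E[m_J(x_T-x_{T^*})'W\{\tau(T)x_T+V\}]}{E[m_J(x_T-x_{T^*})'Wx_T]}. \tag{A.2}$$
If $V$ does not depend on $T$, its contribution also vanishes, which gives (4.1).

For nonsingular $\Gamma$, we will use the identity
$$\xi'W\xi=\min_f\{(\xi-f)'\mathbf K(\xi-f)+f'\Gamma^{-1}f\}. \tag{A.3}$$

## A.2 Roughness of the residuals

Extend a vector $f$ by reflection, so that $f_{J+j}=f_{J+1-j}$. For $n\le J$, put
$$R_n(f)=\sum_{j=1}^J(f_{j+n}-f_j)^2 .$$
Then
$$R_n(f)\le6\|f\|^2,\qquad R_n(f)\le2n^2\|Df\|^2. \tag{A.4}$$

**Lemma 2.** *There is $\epsilon>0$ such that $E[R_n(\xi)]\ge cn$ for all $\mu$, all $\delta$ and all $1\le n\le\epsilon J$.*

*Proof.* We bound $E[R_n(\xi)]$ below by $\sum_{j\le J-n}\operatorname{Var}(\xi_{j+n}-\xi_j)$, which does not depend on $\mu$. Put $Z=\tau(T)-\delta$. The vectors $B$ and $Zx_T$ are uncorrelated. If $n\le J/2$, then $B$ contributes at least $nE[q]/2$ to the sum of variances.

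For $Zx_T$, write each variance as half the mean squared difference between two independent clusters, with adoption times $T$ and $T^*$. Consider the event
$$\mathcal E=\{\epsilon_0<T<1-\epsilon_0,\ |T-T^*|>\epsilon_0\}.$$
On this event, if $n\le\epsilon_0J/2$, exactly $n$ of the increments cross $T$, and none of those crosses $T^*$. The contribution is therefore at least $(n/2)E[Z^21_{\mathcal E}]$.

As $\epsilon_0\downarrow0$, the event $\mathcal E$ increases to $\{T<1,\ T^*\ne T\}$. Also, $P(T^*\ne T\mid T)>0$ almost surely. Thus (A4) allows us to choose $\epsilon_0$ with
$$E[q]+\inf_\delta E[Z^21_{\mathcal E}]>0 .$$
Finally, $E[R_n(V)]\le Cn^2/J$ by (A.4). Apply $\operatorname{Var}(U_1+U_2)\ge\tfrac12\operatorname{Var}(U_1)-\operatorname{Var}(U_2)$, with $U_2$ the increment of $V$, and take $\epsilon$ small. ∎

## A.3 Proof of Theorem 2

We prove this theorem first because its bounds are used for Theorem 1. By Lemma 1, and since EME is contained in NEME, it suffices to show that
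$$\min_{NEME}L_J\ge cJ,\qquad \min_{ED}L_J\le C\sqrt J. \tag{A.5}$$

**Lower bound.** If $y\notin[1/2,2]$, the scale term is at least $cJ$, because $N-J\ge J$. Suppose that $y\in[1/2,2]$.

If $g_2\ge2$, then every $\gamma_l\ge4$, and the complexity term is at least $cJ$. If $g_2<2$, then
$$W\succeq\tfrac25(\mathrm I_J-\mathbf 1\mathbf 1'/J).$$
Since $R_n$ is unchanged by adding a constant, (A.4) gives $\xi'W\xi\ge R_n(\xi)/15$. Lemma 2 with $n=\lfloor\epsilon J\rfloor$ shows that the fit term is at least $cJ$.

**Upper bound.** For $g>0$ and $0<r<1$, the ED precision matrix $P=\Gamma^{-1}$ satisfies
$$f'Pf=\eta\|Df\|^2+\kappa\|f\|^2+\zeta(f_1^2+f_J^2), \tag{A.6}$$
where
$$\eta=\frac r{g(1-r^2)},\qquad \kappa=\frac{\eta(1-r)^2}r,\qquad \zeta=\eta(1-r).$$
Take $n=\lceil\sqrt J\rceil$ and $f_j=n^{-1}\sum_{h=0}^{n-1}\xi_{j+h}$ in (A.3). For any vector $\xi$, this gives
$$\xi'W\xi\le\frac{K_{\max}}n\sum_{h<n}R_h(\xi)+\frac\eta{n^2}R_n(\xi)+\kappa\|f\|^2+\zeta(f_1^2+f_J^2). \tag{A.7}$$

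Now choose $y=1$, $\mu=0$, $\delta=0$, $g=1$ and $r=1-1/J$. Then $\eta\asymp J$, $\kappa\asymp1/J$ and $\zeta\asymp1$. Assumption (A2) gives $E[R_h(\xi)]\le Ch$ for $h\le n$, and $E[f_j^2]\le C$. The fit term is therefore at most $C\sqrt J$.

Next, $\Gamma\preceq(\eta D'D+\kappa\mathrm I_J)^{-1}$ and $\psi\{1/(1+\gamma)\}\le\log(1+\gamma)$. The complexity term is thus at most
$$C\log(1+CJ)+C\sum_{l\ge1}\log(1+CJ/l^2)\le C\sqrt J .$$
The scale term is zero, which proves (A.5). ∎

## A.4 Proof of Theorem 1

Take any sequence of minimizers in the ED model. The cases $g=0$, $r=0$ and $r=1$ belong to the NEME model, so (A.5) excludes them. Thus (A.6) applies. Since $L_J\le C\sqrt J$, the scale term forces $y\to1$.

### A.4.1 The fitted value of $\eta$ is of order $J$

Let $f$ attain the minimum in (A.3). The bound on the fit term gives
$$E\|\xi-f\|^2+\eta E\|Df\|^2+\kappa E\|f\|^2\le C\sqrt J. \tag{A.8}$$
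Lemma 2 and (A.4) give $E\|\xi\|^2\ge cJ$. It follows that
$$E\|f\|^2\ge cJ,\qquad \kappa\le CJ^{-1/2}. \tag{A.9}$$

Each eigenvalue of $\Gamma$ that is at least one contributes at least $c$ to the complexity term. There are consequently at most $C\sqrt J$ such eigenvalues.

Consider the vectors in $\operatorname{span}(\phi_0,\dots,\phi_l)$ whose first and last coordinates vanish. They form a space of dimension at least $l-1$, on which the Rayleigh quotient of $P$ is at most $\eta\pi^2l^2/J^2+\kappa$. For
$$l=\min\{J-1,\lfloor J/(\pi\sqrt{2\eta})\rfloor\},$$
this is at most one. Hence $l-1\le C\sqrt J$, and so $\eta\ge cJ$.

For the reverse bound, take $n=\min(\lfloor\sqrt\eta\rfloor,\lfloor\epsilon J\rfloor)$. Lemma 2, (A.4) and (A.8) give
$$cn\le E[R_n(\xi)]\le12E\|\xi-f\|^2+4n^2E\|Df\|^2\le C\sqrt J .$$
Thus $\eta\le CJ$. Also $(1-r)^2\le\kappa/\eta\to0$, so $r\to1$.

### A.4.2 The fitted values of $\kappa$ and $\zeta$ are negligible

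Put $z=J(1-r)$, and suppose that $z\ge2$. Replace $r$ by $\tilde r=1-1/J$, adjusting $g$ to keep $\eta$ fixed. Leave $y$, $\mu$ and $\delta$ unchanged.

The new precision satisfies $\tilde P\preceq P-\tfrac34\kappa\mathrm I_J$. Using the old minimizer $f$ in (A.3), we see from (A.9) that the fit term decreases by at least $c\kappa J\ge cz^2$.

Apart from a quantity that does not involve $\Gamma$, the sum in the complexity term equals
$$y\operatorname{tr}(\mathrm I_J+\mathbf K^{1/2}\Gamma\mathbf K^{1/2})^{-1}+\log\det(P+\mathbf K)-\log\det P .$$
The first two parts decrease under the replacement. Since $\det P=(\eta/r)^J(1-r^2)$, the last part increases by
$$J\log\frac{\tilde r}r+\log\frac{1-r^2}{1-\tilde r^2}\le2z+\log J .$$
Minimality therefore implies $z^2\le C(z+\log J)$. Whether or not $z\ge2$, we obtain $z=O(\sqrt{\log J})$, and hence
$$\eta\asymp J,\qquad \kappa J+\zeta=O(\log J). \tag{A.10}$$

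### A.4.3 The information in a jump

It is enough to prove the theorem along subsequences on which $\eta/J$ converges.

**Lemma 3.** *Suppose that (A.10) holds and $\eta/J$ converges. Then $x_a'Wx_a\le C\sqrt J$ for all $a$ and all sizes. If each of $a$ and $b$ is either $\infty$ or a time at which (A3) holds, then*
$$\eta^{-1/2}x_b'Wx_a\longrightarrow1\{a=b<1\}A_*(a)\quad\text{in probability.}$$

*Proof.* The bound follows from (A.7), since $R_h(x_a)\le2h$.

For the limit, recall that $x_\infty=0$. By polarization, it suffices to show that $\eta^{-1/2}\xi'W\xi$ converges to $A_*(a)$ when $\xi=x_a$, and to $A_*(a)+A_*(b)$ when $\xi=x_a+x_b$ with $a\ne b$. We work in windows of width $O(\sqrt J)$ around the jumps. These windows are eventually disjoint, so their contributions add, and we describe only the one at $a$.

Pass to a subsequence on which the averages in (A3) converge almost surely for every rational $h$. By boundedness, they then converge for every $h$. Put $j_a=\lfloor aJ\rfloor$, and use the coordinate $t=(j-j_a)/\sqrt\eta$. The measure with mass $K_j/\sqrt\eta$ at each such point converges weakly on bounded intervals to $K(t)\,dt$. Here $K(t)=K_-(a)$ for $t\le0$, and $K(t)=K_+(a)$ for $t>0$.

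*Upper bound.* Let $\varphi$ be compactly supported and continuously differentiable up to the origin on each side, with $\varphi(0+)-\varphi(0)=1$. In (A.3), take
$$f_j=\xi_j-\varphi\{(j-j_a)/\sqrt\eta\}.$$
The increment of $f$ across the jump is $O(\eta^{-1/2})$, so it contributes $O(1)$. The terms in $\kappa$ and $\zeta$ contribute $O(\log J)$. The normalized objective therefore converges to
$$\int\{\dot\varphi(t)^2+K(t)\varphi(t)^2\}\,dt,$$
where the derivative is taken away from the origin.

On a half-line with constant $K$ and boundary value $\beta$, the infimum of this integral is $\sqrt K\beta^2$. Its infimum over $\varphi$ is thus
$$\min_\beta\{\sqrt{K_+}\,\beta^2+\sqrt{K_-}\,(1-\beta)^2\}=A_*(a).$$

*Lower bound.* Let $f$ be the minimizer in (A.3), and interpolate $\xi-f$ linearly in $t$, separately on each side of the jump. The objective is $O(\sqrt\eta)$. For each fixed $h$, the interpolants are therefore bounded in $H^1[-h,0]$ and $H^1[0,h]$. Along a further subsequence they converge, uniformly and weakly in $H^1$, to a function $\varphi$.

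Since $\eta(f_{j_a+1}-f_{j_a})^2=O(\sqrt\eta)$, the limit $\varphi$ has a unit jump at zero. Drop the nonnegative terms outside the window and use weak lower semicontinuity. The lower limit of the normalized objective is at least
$$\int_{-h}^h\{\dot\varphi^2+K\varphi^2\}\,dt .$$
On an interval of length $h$ with constant $K$ and one boundary value $\beta$, the minimum is $\sqrt K\tanh(h\sqrt K)\beta^2$. Since $K\ge2$, the integral is at least $\tanh(h\sqrt2)A_*(a)$. Let $h\to\infty$. ∎

### A.4.4 Completion of the proof

Taking $f=V$ in (A.3) and using (A.10) gives
$$E[V'WV]\le E[V'PV]=O(\log J).$$
By the Cauchy–Schwarz inequality and Lemma 3, the contribution of $V$ to the numerator of (A.2) is $O(J^{1/4}\sqrt{\log J})=o(\sqrt\eta)$.

Divide the numerator and denominator of (A.2) by $\sqrt\eta$. By Lemma 3, the quantity $\eta^{-1/2}(x_T-x_{T^*})'Wx_T$ is bounded and converges in probability to
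$$1\{T<1,\ T^*\ne T\}A_*(T).$$
Dominated convergence, followed by integration over $T^*$, gives (4.2). The limiting denominator is positive because $T$ is not a point mass. ∎

## A.5 Proof of Theorem 3

Put $u_l=\pi l/\sqrt J$, and define
$$w(k,g)=\frac k{1+kg},\qquad Q_\delta(k)=E[q+(\tau-\delta)^2\mid K=k].$$
By (A4), $E[Q_\delta(K)]>0$ for every $\delta$. For a nonincreasing function $g:(0,\infty)\to[0,\infty]$, define
$$F(\delta,g)=\frac1\pi\int_0^\infty E\Big[\psi\Big(\frac1{1+Kg(u)}\Big)+\frac{w(K,g(u))\,Q_\delta(K)}{\sigma^2u^2}\Big]du. \tag{A.11}$$
We show that $F$ is the limit of $L_J/\sqrt J$ in the sense needed to pass to minimizers.

Write $\xi=U+V-\mu$, where $U=B+(\tau-\delta)x_T$. Because $T$ is uniform,
$$E[(DU)(DU)'\mid K]=\frac{Q_\delta(K)}J\,\mathrm I_{J-1}.$$
For $l\ge1$, we have $\phi_l'U=(D\phi_l)'DU/\lambda_l$. Hence, for $l,l^*\ge1$,
$$E[(\phi_l'U)(\phi_{l^*}'U)\mid K]=1\{l=l^*\}\frac{Q_\delta(K)}{J\lambda_l}. \tag{A.12}$$

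### A.5.1 Lower bound for arbitrary covariance matrices

Let $g_1\ge\dots\ge g_J$ be the eigenvalues of $\Gamma$. Its *profile* is the step function $u\mapsto g_{\lceil u\sqrt J/\pi\rceil}$, set to zero beyond the last eigenvalue.

**Lemma 4.** *Take any sequence of parameters with $L_J\le C\sqrt J$. Then the coefficients $\delta$ are bounded. Along a subsequence on which they converge to $\delta^*$ and the profiles converge almost everywhere to $g^*$,*
$$\liminf L_J/\sqrt J\ge F(\delta^*,g^*).$$

*Proof.* As before, $y\to1$. Since $\gamma_l=Kg_l$, Fatou's lemma bounds the normalized complexity term below by the first part of (A.11).

For the fit term, fix $0<h_0<h_1$, and put $l_i=\lceil h_i\sqrt J/\pi\rceil$ for $i=0,1$. Let $\Phi$ have the columns $\phi_l$ with $l_0<l\le l_1$, and define
$$\tilde W=(\Phi'\Gamma\Phi+\mathrm I/K)^{-1},\qquad \mathcal N(\xi)^2=E[\xi'\Phi\tilde W\Phi'\xi].$$
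For positive definite $M$, we have $\xi'M^{-1}\xi=\max_f(2f'\xi-f'Mf)$. Restricting $f$ to the range of $\Phi$ gives $E[\xi'W\xi]\ge\mathcal N(\xi)^2$.

Let $\bar U=E[U\mid K]$, whose $j$th coordinate is $(E[\tau\mid K]-\delta)t_j$. The vectors $U-\bar U$ and $\bar U-\mu$ are orthogonal for the seminorm $\mathcal N$. Hence
$$\mathcal N(\xi)\ge\mathcal N(U-\bar U)-\mathcal N(V)\ge\mathcal N(U)-\mathcal N(\bar U)-\mathcal N(V).$$
Now $\|\Phi'f\|^2\le\|Df\|^2/\lambda_{l_0}$, with $\lambda_{l_0}\asymp1/J$, and $\tilde W\preceq K_{\max}\mathrm I$. Therefore
$$\mathcal N(\bar U)+\mathcal N(V)=O(1+|\delta|).$$

The $i$th largest eigenvalue of $\Phi'\Gamma\Phi$ is at most $g_i$. The trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. Combining these facts with (A.12) and $J\lambda_l\le u_l^2$ gives
$$\mathcal N(U)^2\ge\sum_{i=1}^{l_1-l_0}\frac{E[w(K,g_i)Q_\delta(K)]}{u_{l_0+i}^2}. \tag{A.13}$$

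The complexity bound implies that $g_i\le1$ for $i\ge C\sqrt J$. For a sufficiently large fixed $h_1$, (A.13) is therefore at least $c\sqrt J\,E[(\tau-\delta)^2]$. Since $\mathcal N(\xi)\le CJ^{1/4}$, the coefficients $\delta$ are bounded.

Returning to arbitrary $h_0<h_1$, Fatou's lemma gives
$$\liminf\frac{E[\xi'W\xi]}{\sqrt J}\ge\frac1\pi\int_0^{h_1-h_0}\frac{E[w(K,g^*(u))Q_{\delta^*}(K)]}{(u+h_0)^2}\,du .$$
Let $h_1\uparrow\infty$ and $h_0\downarrow0$. ∎

### A.5.2 Upper bound

**Lemma 5.** *Fix $\delta$ and $p>1/2$, and let $\Gamma=\sum_{l=0}^{J-1}g_{J,l}\phi_l\phi_l'$. Suppose that $g_{J,0}\asymp J^p$, that $g_{J,l}\asymp u_l^{-2p}$ uniformly for $l\ge1$, and that $g_{J,\lceil u\sqrt J/\pi\rceil}\to g(u)$ almost everywhere. Then, at $y=1$ and $\mu=0$,*
$$L_J/\sqrt J\to F(\delta,g)<\infty .$$

*Proof.* The coordinate $l=0$ contributes $O(\log J+J^{1-p})=o(\sqrt J)$.

For $l\ge1$, put $p_0=\min(p,1)$. Since $u_l^2\ge\pi^2/J$,
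$$w(K,g_{J,l})\le Cu_l^{2p_0}\le CJ^{1-p_0}u_l^2 .$$
Also, $E\sum_lu_l^2(\phi_l'V)^2\le CJ\,E\|DV\|^2\le C$. It follows that $E[V'WV]=o(\sqrt J)$. By the triangle inequality, $V$ may be omitted from the fit term.

By (A.12), what remains of $L_J$ is
$$\sum_{l\ge1}E\Big[\psi\Big(\frac1{1+Kg_{J,l}}\Big)+\frac{w(K,g_{J,l})Q_\delta(K)}{\sigma^2J\lambda_l}\Big].$$
After division by $\sqrt J$, this is $1/\pi$ times the integral of a step function that converges almost everywhere to the integrand of (A.11). The step function is dominated by
$$\log(1+Cu^{-2p})+C\min(u^{-2},u^{2p_0-2}),$$
which is integrable because $p>1/2$. ∎

### A.5.3 Matérn-type models

For $b>0$, choose $c_1=bJ^{-p}$ and $c_2=J^{-2}$. Lemma 5 then applies with $g(u)=bu^{-2p}$. In particular, the minimizers satisfy $L_J\le C\sqrt J$.

By Lemma 4 and Helly's selection theorem, every subsequence of minimizers has a further subsequence with a limit $(\delta^*,g^*)$, and $F(\delta^*,g^*)<\infty$. The eigenvalues in this model are $c_1(\lambda_l+c_2)^{-p}$, and its closure adds only multiples of $\mathbf 1\mathbf 1'$ and of $\mathrm I_J$. Thus $g^*$ is either constant, possibly infinite, or of the form $b(u^2+b_0)^{-p}$ with $0<b<\infty$ and $0\le b_0<\infty$.

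Finiteness of (A.11) requires that $g^*(0+)=\infty$ and that $g^*$ is not identically infinite. Hence $g^*(u)=bu^{-2p}$. Minimality and Lemmas 4 and 5 now give
$$F(\delta^*,g^*)\le F(\delta,g^*)\quad\text{for every }\delta .$$
The right side is quadratic in $\delta$. Minimizing it yields
$$\delta^*=\frac{E[A(K)\tau]}{E[A(K)]},\qquad A(k)=\int_0^\infty\frac{k}{u^2\{1+kg^*(u)\}}\,du. \tag{A.14}$$
The substitution $u=(kb)^{1/(2p)}t$ shows that $A(k)$ is proportional to $k^{1-1/(2p)}$. Every subsequence therefore has the same limit, which proves part (a).

### A.5.4 The unstructured model

Lemma 5 again gives $L_J\le C\sqrt J$ at the minimizers. Let $(\delta^*,g^*)$ be a subsequential limit as above.

Fix $u$, and minimize the integrand of $F(\delta^*,\cdot)$ over the scalar $g\in[0,\infty]$. Its derivative is
$$g\,E[w(K,g)^2]-\frac{E[w(K,g)^2Q_{\delta^*}(K)]}{\sigma^2u^2}.$$
This is negative at zero, and the integrand diverges as $g\to\infty$. A minimizer therefore exists, and every minimizer satisfies
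$$\sigma^2u^2g=\frac{E[w(K,g)^2Q_{\delta^*}(K)]}{E[w(K,g)^2]}. \tag{A.15}$$
The ratio of $w(k,g)$ at any two sizes is at most $K_{\max}$, uniformly in $g$. The right side of (A.15) thus lies between two positive constants.

Let $g^\circ(u)$ be the smallest minimizer. The function $g\mapsto E[w(K,g)Q_{\delta^*}(K)]$ is strictly decreasing, so adding the minimality inequalities at two values of $u$ shows that $g^\circ$ is nonincreasing. Lemma 5 applies with $p=1$, $g_{J,0}=J$ and $g_{J,l}=g^\circ(u_l)$. Together with Lemma 4, it gives
$$F(\delta^*,g^*)\le F(\delta^*,g^\circ)<\infty .$$

Consequently, $g^*(u)$ is itself a pointwise minimizer for almost every $u$. It satisfies (A.15), so $g^*(u)\asymp u^{-2}$, and Lemma 5 also applies to $g^*$ with any $\delta$. Hence $\delta^*$ minimizes $F(\cdot,g^*)$, and (A.14) holds. Since $0<g^*<\infty$, the function $A(k)$ is positive and strictly increasing, and $A(k)/k$ is strictly decreasing.

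Now suppose that $Q_-=\min_kQ(k)>0$, and put $Q_+=\max_kQ(k)+d^2$. By (A.14), $\delta^*$ lies within the range of $E[\tau\mid K=k]$. Thus
$$Q_-\le Q_{\delta^*}(k)=Q(k)+\{E[\tau\mid K=k]-\delta^*\}^2\le Q_+ .$$
Equation (A.15) gives $Q_-\le\sigma^2u^2g^*(u)\le Q_+$ almost everywhere. Integrating in (A.14), we obtain
$$\frac{\pi\sigma}2\sqrt{\frac k{Q_+}}\le A(k)\le\frac{\pi\sigma}2\sqrt{\frac k{Q_-}},$$
which proves (4.3).

Finally, compare the two laws of $K$ obtained by weighting with $A(K)$ and with $\sqrt K$. Their density ratio $H$ has mean one under the second law and lies in an interval $[\beta,M\beta]$, where $M=\sqrt\Theta$. If $M=1$, the laws agree. Otherwise, convexity bounds their total variation distance by
$$E[(H-1)_+]\le\frac{(M\beta-1)(1-\beta)}{(M-1)\beta}\le\frac{\sqrt M-1}{\sqrt M+1}=\tanh\Big(\frac{\log\Theta}8\Big).$$
Multiplying by the range $d$ proves (4.4). ∎

## A.6 Derivation of Equation 5.1

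Let $x$ be the indicator of the follow-up phase. Then $Wx=Ke$, where $e$ solves $Ke=\eta D'D(x-e)$. Direct substitution shows that $e$ is antisymmetric about the switch, and that in the $j$th follow-up period
$$e_j=\frac{\cosh\{(n+\frac12-j)\theta\}}{2\cosh(n\theta)\cosh(\theta/2)},\qquad j=1,\dots,n .$$
Since $\sum_{j=1}^n\cosh\{(j-\tfrac12)\theta\}=\sinh(n\theta)/\{2\sinh(\theta/2)\}$, we obtain
$$x'Wx=K\sum_{j=1}^ne_j=\frac{K\tanh(n\theta)}{2\sinh\theta}.$$
In a PB-CRT, $\operatorname{Var}(X)$ is a multiple of $xx'$, so (4.1) is proportional to this expression. ∎
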